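\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\norm}[1]{\Vert#1\Vert}
\newcommand{\inpr}[2]{\langle#1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\rate}{\mathcal{R}}

\newtheorem*{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}

\title[Methods of multipliers with adaptive penalty matrices]{Optimal complexity of deterministic methods of multipliers with adaptive penalty matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\subjclass[2020]{90C25, 90C60, 65K05, 68Q25}
\keywords{Method of multipliers, projective splitting, variable metric, oracle complexity, reweighted least squares, compressed sensing.}

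\begin{abstract}
We consider two-block convex problems with $n$ linear constraints and a saddle point obeying known bounds in $\ell_p$ and in the dual norm. Deterministic methods that solve $k$ augmented Lagrangian subproblems, with arbitrary adaptive penalty matrices, have optimal worst-case error of order $k^{-1}(n/k)^{|1/p-1/2|}$. This holds for $k$ up to a fixed fraction of $n$, and up to order $n/\log^2n$ if $p\in\{1,\infty\}$. A projective method of multipliers with diagonal penalties attains the rate. We also show that deterministic algorithms that access the data only through weighted least squares solves and matrix-vector products need order $n^{|p-2|/(2p+|p-2|)}$ of them to approximate $\ell_p$ regression within a factor of two. In this model the known exponents, including $1/3$ for basis pursuit, are therefore optimal.
\end{abstract}

\maketitle

\section{Introduction}

Many models in imaging and sparse recovery are instances of
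\begin{equation}\label{eq:prob}
\min_{u\in\R^{m_1},\,v\in\R^{m_2}}\{f(u)+g(v)\,:\,Mu+Cv=d\},
\end{equation}
with $f$ and $g$ proper, closed and convex, $M$ and $C$ linear, and $d\in\R^n$. The \emph{Alternating Direction Method of Multipliers} (ADMM) \cite{GM} treats \eqref{eq:prob} through subproblems that involve one of the two functions and a quadratic penalty. So does the \emph{Projective Method of Multipliers} (PMM), which Pent\'on Machado \cite{Mac} derived from the projective splitting framework of Eckstein and Svaiter \cite{ES}. Both have ergodic rate $\mathcal O(1/k)$, with a constant given by the Euclidean distance to a solution.

The Euclidean norm is poorly suited to the applications in \cite{Mac}. In total variation (TV) denoising and compressed sensing, the multiplier $z^\ast$ is naturally bounded in $\ell_\infty$, and $w^\ast=Mu^\ast$ in $\ell_1$. Converting these bounds to Euclidean ones costs a factor $\sqrt n$. A related dependence on the grid size is studied in \cite{JLLO}.

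The usual remedy is to replace the penalty parameter by a matrix, possibly updated along the run \cite{KM,HYW,GB}; see \cite{ZGU} for recent work on scalings learned online. Complexity results for general convex problems, such as \cite{GAM}, show that controlled changes of the metric preserve the Euclidean rates. The known $\Omega(1/k)$ lower bounds \cite{WS,LL} concern Euclidean proximal steps. Neither type of result says how much can be gained by adapting the penalty matrix.

Our aim is to answer this question. Suppose that $\norm{w^\ast}_p\le D_w$ and $\norm{z^\ast}_q\le D_z$, with $1/p+1/q=1$ and $D_w,D_z$ known. Put
\[
\delta=\Big|\frac1p-\frac12\Big|,\qquad\qquad \rate_k=\frac1k\Big(\frac nk\Big)^{\delta}.
\]
We measure the error by the objective gap plus $D_z$ times the $\ell_p$ norm of the constraint violation, and we prove the following.
\begin{itemize}
\item A PMM with diagonal penalties, tuned to a given horizon $k\le n$, has ergodic error $\mathcal O(D_zD_w\rate_k)$, with a constant depending only on $p$. For $p\in\{1,\infty\}$ there is an additional term of order $D_zD_w(\log k)/k$ (Theorem \ref{thm:upper}).
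\item For $k\le n/2048$, every deterministic method that solves $k$ subproblems has worst-case error at least $D_zD_w\rate_k/1400$. It may use full penalty matrices and unlimited computation between subproblems (Theorem \ref{thm:lower}).
\item For $k\le n/2$, the ADMM and the PMM with any sequence of scalar penalties have worst-case error $\Omega(D_zD_wn^\delta/k)$ (Proposition \ref{prop:scalar}).
\end{itemize}
Thus, for $p=1$ and $k$ up to order $n/\log^2n$, adaptive penalties improve the rate from $\sqrt n/k$ to $\sqrt n/k^{3/2}$, and no deterministic rule does better.

The closest earlier results concern the special case $\min\{\norm w_p:Bw=b\}$, whose subproblems are weighted least squares problems. The width reduction technique of Christiano, Kelner, M\k{a}dry, Spielman and Teng \cite{CKMST} led to algorithms that use about $n^{1/3}$ solves for $p\in\{1,\infty\}$ \cite{CMMP}. This was refined to about $n^{1/3}\epsilon^{-2/3}$ solves for relative accuracy $\epsilon$ \cite{EV,CJJ}. For $1<p<\infty$, about $n^{|p-2|/(2p+|p-2|)}$ solves suffice \cite{AKPS}. Our upper bound gives these exponents for the general problem \eqref{eq:prob}, where both functions are black boxes.

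Our lower bound shows that these exponents of $n$ cannot be improved even for regression, by any deterministic algorithm that accesses $B$ only through weighted solves and matrix-vector products (Theorem \ref{thm:reg}). Lower bounds are known for minimizing general convex functions with ball or proximal oracles in a fixed norm \cite{CJJ,ABJS}. We are not aware of an earlier matching bound that allows arbitrary reweighting. The area-convex methods of \cite{She,JT} for box-simplex games depend only logarithmically on the dimension. They use a non-quadratic regularizer built from the entries of the matrix, and they lie outside our model.

Several ingredients of the proofs come from elsewhere. The subproblems and the separating hyperplanes are those of \cite{ES,Mac}. Charging unproductive iterations to monotone weight changes is the idea of width reduction \cite{CKMST,EV}. Coordinatewise step sizes, dual averaging and doubling are standard in online learning \cite{DHS,SM}. The lower bound uses a resisting oracle and a chain of constraints, as in \cite{Nem,WS}. Its new element is a way to build each link after seeing the penalty matrix, while keeping the accumulated primal and dual vectors small in $\ell_p$ and $\ell_q$.

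All our bounds count subproblems rather than arithmetic operations. We do not prove lower bounds for randomized methods.

Section \ref{sec:prelim} introduces the error measure and the class of methods. Section \ref{sec:method} presents the new algorithm. Section \ref{sec:complexity} proves the upper and lower bounds, and section \ref{sec:appl} applies them to regression, compressed sensing and TV denoising.

\subsection{Notation}
We write $\norm\cdot_p$ for the $\ell_p$ norm and $\norm\cdot$ for the Euclidean norm. For a symmetric positive definite matrix $Q$, written $Q\succ0$, we put $\norm x_Q^2=\inpr x{Qx}$. The $i$-th coordinate of $x$ is $x^{(i)}$, and $\mathbf e_i$ is the $i$-th unit vector. Throughout, $p\in[1,\infty]$, $q$ is its conjugate exponent, and $\delta$ and $\rate_k$ are as above.

\section{Preliminaries}\label{sec:prelim}

\subsection{Lagrangian duality}
The Lagrangian of \eqref{eq:prob} is $f(u)+g(v)+\inpr z{Mu+Cv-d}$. The dual problem consists in minimizing $h_1+h_2$, where
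\[
h_1(z)=f^\ast(-M^\ast z),\qquad\qquad h_2(z)=g^\ast(-C^\ast z)+\inpr dz .
\]
Given $D_z,D_w>0$, we make the following assumptions.
\begin{enumerate}
\item[(A.1)] The Lagrangian has a saddle point $(u^\ast,v^\ast,z^\ast)$ such that $\norm{z^\ast}_q\le D_z$ and $\norm{w^\ast}_p\le D_w$, where $w^\ast=Mu^\ast=d-Cv^\ast$.
\item[(A.2)] The range of $M^\ast$ meets $\mathrm{ri}(\mathrm{dom}\,f^\ast)$, and the range of $C^\ast$ meets $\mathrm{ri}(\mathrm{dom}\,g^\ast)$.
\end{enumerate}
Condition A.2 is used only to make the subproblems solvable. By \cite[Theorem 16.3]{Roc}, it implies that $w\mapsto\inf\{f(u):Mu=w\}$ is proper, closed and convex, with the infimum attained where finite. The same holds for $g$ and $C$.

Let $\opt=f(u^\ast)+g(v^\ast)$. For all $u,v,x,y$ we have
\begin{equation}\label{eq:saddle}
\begin{split}
f(u)+g(v)+\inpr{z^\ast}{Mu+Cv-d}&\ge\opt,\\
h_1(y)+h_2(x)-\inpr{w^\ast}{x-y}&\ge-\opt .
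\end{split}
\end{equation}
The first inequality is the saddle point property. The second is the sum of the Fenchel--Young inequalities $h_1(y)\ge-\inpr y{w^\ast}-f(u^\ast)$ and $h_2(x)\ge\inpr x{w^\ast}-g(v^\ast)$.

\subsection{Error measures and methods}
Define the \emph{error} and the \emph{primal-dual gap} by
\begin{align*}
\E(u,v)&=f(u)+g(v)-\opt+D_z\norm{Mu+Cv-d}_p,\\
\G(u,v,x,y)&=f(u)+g(v)+h_1(y)+h_2(x)+D_z\norm{Mu+Cv-d}_p+D_w\norm{x-y}_q .
\end{align*}
By \eqref{eq:saddle}, $0\le\E\le\G$. If A.1 holds with $D_z/2$ and $D_w/2$, then \eqref{eq:saddle} also gives
\[
D_z\norm{Mu+Cv-d}_p+D_w\norm{x-y}_q\le2\G,
\]
so that $\G$ controls the primal and dual residuals used in \cite{Mac}. We prove upper bounds for $\G$ and lower bounds for $\E$.

\begin{definition}\label{def:method}
A \emph{subproblem} is specified by a matrix $Q\succ0$, a vector $c\in\R^n$, and a choice of one of the problems
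\[
\min_u\ f(u)+\tfrac12\norm{Mu-c}_Q^2,\qquad\qquad\min_v\ g(v)+\tfrac12\norm{d-Cv-c}_Q^2 .
\]
Its answer is a minimizer together with the optimal value. A \emph{deterministic method} knows $M,C,d,p,D_z,D_w$ and the number $k$ of subproblems allowed. It chooses each subproblem, and finally an output $(\hat u,\hat v)$, as an arbitrary function of the earlier answers.
\end{definition}

A multiplier term can be absorbed in $c$, so the definition covers augmented Lagrangian subproblems with any penalty matrix.

Dividing $f$ and $g$ by $D_zD_w$, and $M$, $C$, $d$ by $D_w$, gives a problem with $D_z=D_w=1$. This divides $\E$ and $\G$ by $D_zD_w$ and preserves the form of the subproblems. We use this normalization in sections \ref{sec:method} and \ref{sec:complexity}.

\section{The Reweighted Projective Method of Multipliers}\label{sec:method}

The PMM keeps separate estimates $z$ and $w$ of $z^\ast$ and $w^\ast$, and moves them toward a half-space that contains $(z^\ast,w^\ast)$. Any fraction of this move is admissible. We use that freedom to interrupt the move when a coordinate of $w$ becomes too large for its current penalty, and we then lower this penalty.

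The algorithm below is intended for $p<2$. The other cases are described at the end of the section.

\begin{algorithm}[\textbf{RPMM}]
Let $\tau>0$ and $\lambda_0>\lambda_1>\dots>0$ be given, and put $R_l=2^l\tau$. Set $z_0=w_0=0$, and give each coordinate $i$ the level $l_i=0$. For $j=1,2,\dots$ do the following, with $\Lambda_j=\mathrm{diag}(\lambda_{l_1},\dots,\lambda_{l_n})$.
\begin{itemize}
\item[1.] Compute
\begin{align*}
v_j&\in\arg\min_v\ g(v)+\inpr{z_{j-1}+\Lambda_jw_{j-1}}{Cv-d}+\tfrac12\norm{Cv-d}_{\Lambda_j}^2,\\
u_j&\in\arg\min_u\ f(u)+\inpr{z_{j-1}+\Lambda_j(Cv_j-d)}{Mu}+\tfrac12\norm{Mu}_{\Lambda_j}^2 .
\end{align*}
\item[2.] Set $r_j^P=Mu_j+Cv_j-d$, $r_j^D=\Lambda_j(w_{j-1}-Mu_j)$ and
\[
\gamma_j=1+\frac{\inpr{r^P_j}{r^D_j}}{\norm{r_j^P}_{\Lambda_j}^2+\norm{r_j^D}_{\Lambda_j^{-1}}^2},
\]
with $\gamma_j=1$ if both residuals vanish.
\item[3.] Set
\[
\tilde z_j=z_{j-1}+\rho_j\gamma_j\Lambda_jr_j^P,\qquad\qquad w_j=w_{j-1}-\rho_j\gamma_j\Lambda_j^{-1}r_j^D,
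\]
where $\rho_j$ is the largest number in $(0,1]$ for which $|w_j^{(i)}|\le R_{l_i}$ for all $i$.
\item[4.] For each $i$ with $|w_j^{(i)}|=R_{l_i}$, set $z_j^{(i)}=(\lambda_{l_i+1}/\lambda_{l_i})\tilde z_j^{(i)}$ and increase $l_i$ by one. For all other $i$, set $z_j^{(i)}=\tilde z_j^{(i)}$.
\end{itemize}
\end{algorithm}

Every iteration starts with $|w_{j-1}^{(i)}|<R_{l_i}$ for all $i$, so $\rho_j$ is well defined. By the Cauchy--Schwarz inequality, $\gamma_j\in[1/2,3/2]$. With $\Lambda_j=I$ and no thresholds, the algorithm is the PMM of \cite{Mac} with unit penalty.

Define $y_j=z_{j-1}+\Lambda_jr_j^P$, $x_j=y_j+r_j^D$, and the affine function
\[
\phi_j(z,w)=\inpr{z-x_j}{d-Cv_j-w}+\inpr{z-y_j}{w-Mu_j}.
\]
The first lemma is the basic estimate of \cite{ES,Mac}, written in the metric of iteration $j$.

\begin{lemma}\label{lem:step}
For all $z,w\in\R^n$,
\begin{equation}\label{eq:phi}
-\phi_j(z,w)=f(u_j)+g(v_j)+h_1(y_j)+h_2(x_j)+\inpr z{r_j^P}-\inpr w{r_j^D}.
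\end{equation}
In particular, $\phi_j(z^\ast,w^\ast)\le0$. Moreover,
\begin{equation}\label{eq:step}
\begin{split}
-\rho_j\gamma_j\phi_j(z,w)\le{}&\tfrac12\norm{z_{j-1}-z}^2_{\Lambda_j^{-1}}-\tfrac12\norm{\tilde z_j-z}^2_{\Lambda_j^{-1}}\\
&+\tfrac12\norm{w_{j-1}-w}^2_{\Lambda_j}-\tfrac12\norm{w_j-w}^2_{\Lambda_j}.
\end{split}
\end{equation}
\end{lemma}

\begin{proof}
The optimality conditions in step 1 read $-C^\ast x_j\in\partial g(v_j)$ and $-M^\ast y_j\in\partial f(u_j)$. Hence
\[
g(v_j)+h_2(x_j)=\inpr{x_j}{d-Cv_j},\qquad f(u_j)+h_1(y_j)=-\inpr{y_j}{Mu_j}.
\]
Expanding $\phi_j$ now gives \eqref{eq:phi}, and \eqref{eq:saddle} gives $\phi_j(z^\ast,w^\ast)\le0$.

Put $\Delta=\norm{r_j^P}_{\Lambda_j}^2+\norm{r_j^D}_{\Lambda_j^{-1}}^2$. From the definitions,
\begin{align*}
z_{j-1}-x_j&=-\Lambda_jr_j^P-r_j^D,& d-Cv_j-w_{j-1}&=-r_j^P-\Lambda_j^{-1}r_j^D,\\
z_{j-1}-y_j&=-\Lambda_jr_j^P,& w_{j-1}-Mu_j&=\Lambda_j^{-1}r_j^D .
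\end{align*}
Therefore $\phi_j(z_{j-1},w_{j-1})=\Delta+\inpr{r_j^P}{r_j^D}=\gamma_j\Delta$. Since $\nabla\phi_j=(-r_j^P,r_j^D)$, the right-hand side of \eqref{eq:step} equals
\[
\rho_j\gamma_j\big(\phi_j(z_{j-1},w_{j-1})-\phi_j(z,w)\big)-\tfrac12\rho_j^2\gamma_j^2\Delta
=-\rho_j\gamma_j\phi_j(z,w)+\rho_j\big(1-\tfrac{\rho_j}2\big)\gamma_j^2\Delta .
\]
The last term is nonnegative.
\end{proof}

Because the metric changes, \eqref{eq:step} does not telescope exactly. The next lemma shows that each change of level contributes a negative term to the sum. For real numbers $z,w$ define
\begin{align*}
\Theta_0(z,w)&=\frac{z^2}{2\lambda_0}+\lambda_0\min\{\tau|w|,w^2\},\\
\Theta_l(z,w)&=\frac{z^2}{2\lambda_l}+\frac32|w|\sum_{\nu=0}^l\lambda_\nu R_\nu-\frac18\sum_{\nu=1}^l(\lambda_{\nu-1}-\lambda_\nu)R_\nu^2\qquad(l\ge1).
\end{align*}

\begin{lemma}\label{lem:sum}
Let $l_1,\dots,l_n$ be the levels at the end of iteration $k$. Then, for all $z,w\in\R^n$,
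\[
-\sum_{j=1}^k\rho_j\gamma_j\phi_j(z,w)\le\sum_{i=1}^n\Theta_{l_i}(z^{(i)},w^{(i)}).
\]
\end{lemma}

\begin{proof}
The right-hand side of \eqref{eq:step} is a sum over coordinates. Fix one coordinate, drop its index, and let $l$ be its final level.

For the terms in $z$, put $\psi(a,\lambda)=(a^2-2az)/(2\lambda)$. Iteration $j$ contributes $\psi(z_{j-1},\Lambda_j)-\psi(\tilde z_j,\Lambda_j)$. Step 4 preserves the ratio $a/\lambda$ and does not increase $\lambda$, so $\psi(z_j,\Lambda_{j+1})\le\psi(\tilde z_j,\Lambda_j)$. The total contribution is thus at most
\[
\psi(0,\lambda_0)-\psi(z_k,\lambda_l)\le\frac{z^2}{2\lambda_l}.
\]

For the terms in $w$, let $\omega_\nu$ be the value of the iterate when the coordinate enters level $\nu$, and let $\omega_{l+1}=w_k$. Then $\omega_0=0$, $|\omega_\nu|=R_\nu/2$ for $1\le\nu\le l$, and $|\omega_{l+1}|\le R_l$. The terms telescope within each level, and their total is
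\begin{multline*}
\sum_{\nu=0}^l\frac{\lambda_\nu}2\big[(\omega_\nu-w)^2-(\omega_{\nu+1}-w)^2\big]\\
=w\sum_{\nu=0}^l\lambda_\nu(\omega_{\nu+1}-\omega_\nu)-\frac12\sum_{\nu=1}^l(\lambda_{\nu-1}-\lambda_\nu)\omega_\nu^2-\frac{\lambda_l}2\omega_{l+1}^2 .
\end{multline*}
If $l\ge1$, we conclude using $|\omega_{\nu+1}-\omega_\nu|\le\frac32R_\nu$. If $l=0$, the total is $\lambda_0(\omega_1w-\omega_1^2/2)$ with $|\omega_1|\le\tau$, and this is at most $\lambda_0\min\{\tau|w|,w^2\}$.
\end{proof}

For $p=2$ we take $\Lambda_j=I$, $\rho_j=1$ and $z_j=\tilde z_j$. For $p>2$ we use the \emph{mirrored} RPMM. It takes $\Lambda_j=\mathrm{diag}(1/\lambda_{l_i})$, applies the thresholds $R_{l_i}$ to the coordinates of $z$, and in step 4 multiplies the coordinate of $w$ by $\lambda_{l_i+1}/\lambda_{l_i}$. The proof of Lemma \ref{lem:step} is valid for every $\Lambda_j\succ0$, and the right-hand side of \eqref{eq:step} treats $(z,\Lambda_j^{-1})$ and $(w,\Lambda_j)$ alike. Hence Lemma \ref{lem:sum} holds for the mirrored method with the two arguments of $\Theta_l$ exchanged.

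\section{Complexity results}\label{sec:complexity}

\subsection{The upper bound}
Fix the number $k$ of iterations. For $1\le p<2$ we take
\[
\tau=\Big(\frac{2A}{\sigma k}\Big)^{1/p},
\]
with the following constants and penalties. If $p=1$,
\[
A=12,\qquad\sigma=\frac18,\qquad\kappa=\max\{\sqrt{n\tau},\,1+\log_2k\},\qquad\lambda_l=\frac{\kappa2^{-l/2}+4}{R_l}.
\]
If $1<p<2$, we put $a=\frac32(1-2^{1-p})^{-1}$ and
\[
\sigma=\frac{2^{2-p}-1}{24},\quad A=1+a^p\sigma^{1-p},\quad\kappa=\max\{(n\tau^p)^\delta,(2\sigma)^{-1/2}\},\quad\lambda_l=\kappa R_l^{p-2}.
\]
For $p>2$, the mirrored method uses the parameters that belong to the exponent $q$.

As in \cite{Mac}, the ergodic means are
\[
(\bar u_k,\bar v_k,\bar x_k,\bar y_k)=\frac1{\Gamma_k}\sum_{j=1}^k\rho_j\gamma_j(u_j,v_j,x_j,y_j),\qquad\Gamma_k=\sum_{j=1}^k\rho_j\gamma_j .
\]

\begin{lemma}\label{lem:budget}
Let $1\le p<2$, $\norm z_q\le1$ and $\norm w_p\le1$. For any levels $l_1,\dots,l_n$,
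\[
\sum_{i=1}^n\Theta_{l_i}(z^{(i)},w^{(i)})\le A\kappa-\sigma\kappa\tau^p\sum_{i=1}^nl_i .
\]
\end{lemma}

\begin{proof}
In the estimates for $\Theta_l$ below, $z$ and $w$ stand for single coordinates.

Let $p=1$, so that $\tau=192/k$ and $|z|,|w|\le1$. Consider $l\ge1$. Since $\lambda_{\nu-1}\ge2\lambda_\nu$,
\[
\frac18\sum_{\nu=1}^l(\lambda_{\nu-1}-\lambda_\nu)R_\nu^2\ge\frac18\sum_{\nu=1}^l(\kappa2^{-\nu/2}+4)R_\nu\ge\frac{\kappa\tau l}8+\frac{R_l}2 .
\]
Also $z^2/(2\lambda_l)\le R_l/8$. The inequality $x\le2^x$ gives $l\le\log_2k+2^l/k=\log_2k+R_l/192$, and so
\[
\frac32|w|\sum_{\nu=0}^l\lambda_\nu R_\nu\le|w|\Big(\frac{11}2\kappa+6+6l\Big)\le\frac{23}2\kappa|w|+\frac{R_l}{32}.
\]
Hence $\Theta_l\le\frac{23}2\kappa|w|-\kappa\tau l/8$. For $l=0$ we have
\[
\Theta_0\le\frac{\tau}{2\kappa}+(\kappa+4)|w|\le\frac\tau{2\kappa}+\frac{23}2\kappa|w| .
\]
Summing over the coordinates and using $n\tau\le\kappa^2$ proves the claim for $p=1$.

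Let now $1<p<2$, and consider $l\ge1$. We have
\[
\frac18\sum_{\nu=1}^l(\lambda_{\nu-1}-\lambda_\nu)R_\nu^2=3\sigma\kappa\sum_{\nu=1}^lR_\nu^p\ge2\sigma\kappa R_l^p+\sigma\kappa\tau^pl .
\]
Since $2/q+(2-p)/p=1$ and $\kappa^2\ge1/(2\sigma)$, Young's inequality gives
\[
\frac{z^2}{2\lambda_l}=\frac{z^2R_l^{2-p}}{2\kappa}\le\frac{|z|^q}{2\kappa}+\sigma\kappa R_l^p .
\]
Distinguishing the cases $a|w|\le\sigma R_l$ and $a|w|>\sigma R_l$, we obtain
\[
\frac32|w|\sum_{\nu=0}^l\lambda_\nu R_\nu\le a\kappa|w|R_l^{p-1}\le\sigma\kappa R_l^p+(A-1)\kappa|w|^p .
\]
Hence
\[
\Theta_l\le\frac{|z|^q}{2\kappa}+(A-1)\kappa|w|^p-\sigma\kappa\tau^pl .
\]
For $l=0$ we have $\Theta_0\le\tau^{2-p}z^2/(2\kappa)+\kappa|w|^p$. A vector in the unit ball of $\ell_q$ has squared Euclidean norm at most $n^{2\delta}$, and $\tau^{2-p}n^{2\delta}=(n\tau^p)^{2\delta}\le\kappa^2$. Since $\kappa\ge1$ and $A\ge2$, summing over the coordinates completes the proof.
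\end{proof}

\begin{theorem}\label{thm:upper}
Assume A.1 and A.2. Run $k$ iterations of the RPMM on the normalized problem, with the parameters chosen above for $p$ and $k$. Let $\G_k=\G(\bar u_k,\bar v_k,\bar x_k,\bar y_k)$. If $1<p<\infty$, then
\[
\G_k\le K_p\frac{D_zD_w}k\Big(1+\frac nk\Big)^\delta,
\]
where $K_p$ depends only on $p$. If $p\in\{1,\infty\}$, then
\[
\G_k\le\frac{48D_zD_w}k\max\Big\{\sqrt{\frac{192\,n}k},\ 1+\log_2k\Big\}.
\]
\end{theorem}

\begin{proof}
By \eqref{eq:phi} and the convexity of $f,g,h_1,h_2$,
\begin{equation}\label{eq:gap}
\G_k\le\frac1{\Gamma_k}\ \sup_{\norm z_q\le1,\ \norm w_p\le1}\Big\{-\sum_{j=1}^k\rho_j\gamma_j\phi_j(z,w)\Big\}.
\end{equation}
If $p=2$, inequality \eqref{eq:step} telescopes. The supremum is then at most $1$, and $\Gamma_k\ge k/2$.

Let $p<2$, and let $N=\sum_il_i$ be the total number of level changes. By Lemmas \ref{lem:sum} and \ref{lem:budget}, the supremum in \eqref{eq:gap} is at most $A\kappa-\sigma\kappa\tau^pN$. It is also nonnegative, because $\phi_j(z^\ast,w^\ast)\le0$ for all $j$. Therefore
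\[
N\le\frac A{\sigma\tau^p}=\frac k2 .
\]
An iteration with $\rho_j<1$ changes at least one level. Hence $\rho_j=1$ in at least $k/2$ iterations, and $\Gamma_k\ge k/4$. We conclude that $\G_k\le4A\kappa/k$, and the stated bounds follow from the definition of $\kappa$.

For $p>2$ the same argument applies to the mirrored method, with $(z,q)$ and $(w,p)$ exchanged.
\end{proof}

\subsection{The lower bound}
The hard problem will be built while the method runs. Each subproblem is answered with the help of a primal vector $s_j$ and a dual vector $t_j$. These must be large in the metric chosen by the method, while their sums stay small in $\ell_p$ and $\ell_q$. For $p\le2$ we take $s_j$ close to a multiple of a new coordinate vector, and we spread $t_j$ over many coordinates.

\begin{lemma}\label{lem:select}
Let $1\le k\le n/1024$. Suppose that for $j=1,\dots,k$ we are given a matrix $Q_j\succ0$ and a subspace $U_j\subseteq\R^n$ of codimension at most $16k$. These may depend on our earlier choices. Then, before seeing $Q_{j+1}$ and $U_{j+1}$, we can choose $s_j,t_j\in U_j$ with
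\[
\inpr{s_j}{t_j}=0,\qquad\qquad\norm{s_j}_{Q_j}\norm{t_j}_{Q_j^{-1}}=1,
\]
in such a way that
\[
\Big\Vert\sum_{j=1}^ks_j\Big\Vert_p\le1,\qquad\qquad\Big\Vert\sum_{j=1}^kt_j\Big\Vert_q\le\frac{243}{\rate_k}.
\]
\end{lemma}

\begin{proof}
Assume first that $p\le2$. We construct the vectors up to two scale factors, which depend only on $n,k,p$ and are applied at the end.

At stage $j$ let $\mu$ be a median eigenvalue of $Q_j$. Let $H_+$ be the span of the eigenvectors with eigenvalue at least $\mu$, and $H_-$ the span of those with eigenvalue at most $\mu$. Both have dimension at least $n/2$.

\emph{Choice of $s_j$.} Let $\Pi$ and $P$ be the orthogonal projectors onto $H_+$ and $U_j$. The numbers $\norm{\Pi\mathbf e_i}^2$ lie in $[0,1]$ and have average at least $1/2$. So at least $n/3$ of them are at least $1/4$. The numbers $\norm{(I-P)\mathbf e_i}^2$ have sum at most $16k$, so at most $n/4$ of them exceed $64k/n$. Since $k<n/12$, there is an index $i$, not used at an earlier stage, such that
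\[
\norm{\Pi\mathbf e_i}\ge\frac12,\qquad\qquad\norm{(I-P)\mathbf e_i}^2\le\frac{64k}n\le\frac1{16}.
\]
Put $s_j=\varepsilon_jP\mathbf e_i$ and $a_j=\varepsilon_j(I-P)\mathbf e_i$, where the sign $\varepsilon_j=\pm1$ is chosen so that $\inpr{a_j}{a_1+\dots+a_{j-1}}\le0$. Then $\norm{\Pi s_j}\ge1/4$, whence
\begin{equation}\label{eq:s}
\norm{s_j}_{Q_j}^2\ge\mu/16 .
\end{equation}
By the choice of signs, $\norm{\sum_ja_j}\le8k/\sqrt n$. The vectors $s_j+a_j$ are signed unit vectors with distinct indices. Therefore
\begin{equation}\label{eq:S}
\Big\Vert\sum_js_j\Big\Vert_p\le k^{1/p}+8k\,n^{1/p-1}\le9k^{1/p}.
\end{equation}

\emph{Choice of $t_j$.} Write $T_j=t_1+\dots+t_j$. We maintain the bounds
\begin{equation}\label{eq:T}
\norm{T_j}^2\le jn,\qquad\qquad\norm{T_j}_\infty\le2\sqrt k+1 .
\end{equation}
By the first bound, at most $n/4$ coordinates of $T_{j-1}$ exceed $2\sqrt k$ in absolute value. Let $U'$ consist of the vectors in $U_j\cap H_-$ that vanish on these coordinates and are orthogonal to $s_j$ and $T_{j-1}$. Then
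\[
\dim U'\ge\frac n2-\frac n4-16k-2\ge\frac n5 .
\]
Let $t$ be an extreme point of $U'\cap[-1,1]^n$. At least $\dim U'$ of its coordinates equal $\pm1$. Otherwise some nonzero vector of $U'$ would vanish on all such coordinates, and $t$ could be moved along it in both directions. Hence
\[
\norm t_{Q_j^{-1}}^2\ge\frac{\norm t^2}\mu\ge\frac n{5\mu}.
\]
In view of \eqref{eq:s}, there is $\theta\in(0,1]$ such that $t_j=\theta t$ satisfies $\norm{s_j}_{Q_j}\norm{t_j}_{Q_j^{-1}}=\sqrt n/9$. The definition of $U'$ shows that \eqref{eq:T} is preserved. In particular, $\norm{T_k}_q\le3\sqrt k\,n^{1/q}$.

Now divide every $s_j$ by $9k^{1/p}$ and multiply every $t_j$ by $81k^{1/p}/\sqrt n$. The products of norms become $1$, and by \eqref{eq:S} the sum of the $s_j$ has $\ell_p$ norm at most $1$. The sum of the $t_j$ has $\ell_q$ norm at most $243\,k^{1+\delta}n^{-\delta}=243/\rate_k$.

If $p>2$, apply the case just proved to the exponent $q$ and the matrices $Q_j^{-1}$. This gives vectors $s_j',t_j'$, and we take $s_j=(\rate_k/243)\,t_j'$ and $t_j=(243/\rate_k)\,s_j'$.
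\end{proof}

We now consider an oracle strong enough to serve for both \eqref{eq:prob} and regression. Let $m=\lfloor n/2\rfloor$ and $b=\mathbf e_1\in\R^m$. An \emph{instance} is a pair $(B,V)$, where $B\in\R^{m\times n}$ has full row rank and $V$ is a subspace of $\R^n$. A \emph{query} consists of $Q\succ0$, $c\in\R^n$ and $b'\in\R^m$. Its answer comprises
\begin{itemize}
\item the products $Bc$ and $B^Tb'$;
\item the unique solution $(w,\xi)$ of the weighted least squares system
\begin{equation}\label{eq:kkt}
Q(w-c)+B^T\xi=0,\qquad\qquad Bw=b';
\end{equation}
\item the projection of $c$ onto $V$ in the norm $\norm\cdot_Q$.
\end{itemize}

\begin{proposition}\label{prop:resist}
Let $1\le k\le n/1024$. For every deterministic algorithm that makes $k$ queries, there exist instances $(B,V)$ and $(B',V)$ on which it receives the same answers, and vectors $S,T\in\R^n$, such that
\begin{itemize}
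\item[(a)] $BS=b$, $S\in V$ and $\norm S_p\le1$;
\item[(b)] $T\perp V$, $\norm T_q\le243/\rate_k$, and $\inpr Tw=1/2$ whenever $B'w=b$.
\end{itemize}
\end{proposition}

\begin{proof}
We maintain two subspaces $X,Y\subseteq\R^n$, both initially $\{0\}$. The space $X$ records vectors to which later choices must be orthogonal, and $Y$ contains the rows created so far. Put $O_0=\{0\}\subseteq\R^m$ and $\beta_0=0$. The $j$-th query $(Q_j,c_j,b_j')$ is processed in four steps.

\emph{Step 1.} Choose orthonormal vectors $o_j,o_j'\perp O_{j-1}$, with $o_1=b$, such that $b_j'$ lies in $O_j=O_{j-1}+\mathrm{span}\{o_j,o_j'\}$. Adjoin $c_j$ to $X$. Then choose $\eta_j\in X^\perp\setminus Y$ and adjoin it to $Y$.

\emph{Step 2.} Let $Y_j$ denote the current $Y$, and put $X_j=X+Q_j^{-1}Y_j$. Apply Lemma \ref{lem:select} with $U_j=(X_j+Q_jX_j)^\perp$ to obtain $s_j$ and $t_j$. Define
\[
\alpha_j=\frac{Q_js_j}{\norm{s_j}_{Q_j}^2}+t_j,\qquad\qquad\beta_j=\frac{Q_js_j}{\norm{s_j}_{Q_j}^2}-t_j .
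\]
These vectors satisfy
\begin{equation}\label{eq:orth}
\alpha_j,\beta_j\perp X_j,\qquad s_j\perp Y_j,\qquad\inpr{\alpha_j}{s_j}=\inpr{\beta_j}{s_j}=1 .
\end{equation}
Furthermore, $\inpr{\beta_j}{Q_j^{-1}\alpha_j}=\norm{s_j}_{Q_j}^{-2}-\norm{t_j}_{Q_j^{-1}}^2=0$. Consequently,
\begin{equation}\label{eq:stop}
\beta_j\perp\R c_j+Q_j^{-1}(Y_j+\R\alpha_j).
\end{equation}

\emph{Step 3.} Put
\[
B_j=\sum_{i=1}^j\big[o_i(\alpha_i-\beta_{i-1})^T+o_i'\eta_i^T\big],\qquad\qquad V_j=\{t_1,\dots,t_j\}^\perp .
\]
We call $\alpha_i-\beta_{i-1}$ and $\eta_i$ the rows attached to $o_i$ and $o_i'$. The $2j$ rows lie in $Y_j+\R\alpha_j$, and they are linearly independent. Indeed, $\eta_i$ was chosen outside a space that contains all earlier rows, and $\alpha_i-\beta_{i-1}\notin Y_i$ by \eqref{eq:orth}.

Thus $B_j$ has range $O_j$, and system \eqref{eq:kkt} for the current query, with $B_j$ in place of $B$, has a unique solution $(w_j,\xi_j)\in\R^n\times O_j$. We answer with $B_jc_j$, $B_j^Tb_j'$, $(w_j,\xi_j)$, and the $Q_j$-projection $w_j'$ of $c_j$ onto $V_j$. Since $w_j=c_j-Q_j^{-1}B_j^T\xi_j$, relation \eqref{eq:stop} yields
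\begin{equation}\label{eq:beta}
\inpr{\beta_j}{c_j}=\inpr{\beta_j}{w_j}=0 .
\end{equation}

\emph{Step 4.} Adjoin $s_j,w_j,w_j'$ to $X$, and adjoin $\alpha_j,\beta_j$ to $Y$.

At all times $\dim X\le4k$ and $\dim Y\le3k$. Hence $\eta_j$ exists, and $U_j$ has codimension at most $14k$, as Lemma \ref{lem:select} requires.

\emph{The two instances.} After the last query put $V=V_k$. Since $n-7k\ge m-2k\ge1$, we can choose $m-2k$ vectors in $X^\perp$ that are linearly independent modulo $Y$. Attach them as additional rows to an orthonormal basis of $O_k^\perp$. Together with $B_k$, this gives a matrix $B$ of full row rank.

Let $B'$ be obtained from $B$ by replacing one of the additional rows by $\beta_k$. The vector $\beta_k\in Y$ is nonzero, and by \eqref{eq:stop} it is $Q_k^{-1}$-orthogonal to the rows of $B_k$. So $B'$ also has full row rank.

\emph{The answers are correct for both instances.} Fix $j$. By \eqref{eq:orth}, \eqref{eq:beta} and the choice of the $\eta_i$ and of the additional rows, every row of $B$ or $B'$ that is not a row of $B_j$ is orthogonal to $c_j$ and $w_j$. These rows are attached to vectors orthogonal to $O_j$, and $O_j$ contains $b_j'$ and $\xi_j$. Therefore $B$ and $B'$ agree with $B_j$ on $c_j$ and $w_j$, and their transposes agree with $B_j^T$ on $b_j'$ and $\xi_j$. Moreover, $w_j'\perp t_i$ for $i>j$. So $w_j'\in V\subseteq V_j$, and $w_j'$ is also the $Q_j$-projection of $c_j$ onto $V$. Since the algorithm is deterministic, it makes these same queries on either instance.

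\emph{Properties (a) and (b).} Put $S=\sum_js_j$ and $T=\sum_jt_j$. The norm bounds come from Lemma \ref{lem:select}, and clearly $T\perp V$.

Each $s_j$ is orthogonal to $Y_j$ and is adjoined to $X$ at the end of query $j$. Hence it is orthogonal to every $\eta_i$, to the additional rows of $B$, and to $\alpha_i$ and $\beta_i$ for $i\ne j$. It follows that $\inpr{\alpha_i}S=\inpr{\beta_i}S=1$ for all $i$. This gives $BS=o_1=b$ and, since $2t_i=\alpha_i-\beta_i$, also $S\in V$.

Finally, let $B'w=b$. Then $\inpr{\alpha_1}w=1$, $\inpr{\alpha_i}w=\inpr{\beta_{i-1}}w$ for $2\le i\le k$, and $\inpr{\beta_k}w=0$. Therefore $2\inpr Tw=\sum_i\inpr{\alpha_i-\beta_i}w=1$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $p\in[1,\infty]$ and $1\le k\le n/2048$. For every deterministic method that solves $k$ subproblems, there is a problem \eqref{eq:prob} satisfying A.1 and A.2 on which
\[
\E(\hat u,\hat v)\ge\frac{D_zD_w}{1400\,k}\Big(\frac nk\Big)^\delta .
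\]
The functions $f$ and $g$ can be taken to be indicators of affine subspaces.
\end{theorem}

\begin{proof}
To an instance $(B,V)$ associate the problem with $M=I$, $C=-I$ and $d=0$, in which $f$ is the indicator of $\{u:Bu=b\}$ and $g$ is the indicator of $V$. Each subproblem is answered by one query with $b'=b$. Once the method has produced $(\hat u,\hat v)$, make one further query with $c=\hat u$. Apply Proposition \ref{prop:resist} to these $k+1$ queries.

For the resulting instance $(B,V)$, the triple $(S,S,0)$ is a saddle point. So A.1 holds with $D_z=D_w=1$, and $\opt=0$. Condition A.2 holds because $M$ and $C$ are invertible.

We may assume that $B\hat u=b$ and $\hat v\in V$, since otherwise the error is infinite. The last query shows that $B'\hat u=B\hat u=b$. Hence $\inpr T{\hat u-\hat v}=1/2$, and
\[
\E(\hat u,\hat v)=\norm{\hat u-\hat v}_p\ge\frac{\rate_{k+1}}{486}\ge\frac{\rate_k}{486\cdot2^{3/2}}\ge\frac{\rate_k}{1400}.\qedhere
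\]
\end{proof}

An iteration of the RPMM solves two subproblems. Using $\lfloor k/2\rfloor$ iterations in Theorem \ref{thm:upper}, we obtain the optimal rate.

\begin{corollary}
Let $2\le k\le n/2048$. If $p\in\{1,\infty\}$, assume also that $k\le n/\log^2n$. Over the problems satisfying A.1 and A.2, the least worst-case error of a deterministic method with $k$ subproblems is
\[
\Theta\Big(\frac{D_zD_w}k\Big(\frac nk\Big)^{|1/p-1/2|}\Big),
\]
with constants depending only on $p$. This order is attained with diagonal penalty matrices.
\end{corollary}

\subsection{Scalar penalties}
Consider problems with $M=I$, $C=-I$ and $d=0$. We call a method \emph{scalar} if every $Q$ is a multiple of $I$, and if every center $c$ and the outputs $\hat u,\hat v$ lie in the span of the minimizers found before. The ADMM and the PMM started at the origin are scalar, whatever their penalty parameters, relaxation factors and averaging weights. The next result shows that their factor $n^\delta$ is not an artifact of the Euclidean analysis.

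\begin{proposition}\label{prop:scalar}
Let $1\le k\le n/2$. There is a problem satisfying A.1 and A.2 on which every scalar method with $k$ subproblems has error at least $D_zD_w(n-1)^\delta/(2k)$.
\end{proposition}

\begin{proof}
Take orthonormal vectors $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$, and put
\[
S=\sum_j(\alpha_j+\beta_j),\qquad\qquad T=\sum_j(\alpha_j-\beta_j).
\]
These two vectors are orthogonal and have length $\sqrt{2k}$. If $p\le2$, apply an orthogonal transformation so that $S$ is a multiple of $\mathbf e_1$ and $T$ is a multiple of $(0,1,\dots,1)$. If $p>2$, do the reverse. In both cases $\norm S_p\norm T_q=2k(n-1)^{-\delta}$.

Let $f$ and $g$ be the indicators of the sets
\begin{gather*}
\{u:\inpr{\alpha_1}u=1/\norm S_p,\ \inpr{\alpha_{j+1}-\beta_j}u=0\text{ for }j<k\},\\
\{v:\inpr{\alpha_j-\beta_j}v=0\text{ for }j\le k\}.
\end{gather*}
Both contain $S/\norm S_p$, so A.1 holds with $D_z=D_w=1$ and $z^\ast=0$.

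The Euclidean projection onto either set maps the span of the first $j$ vectors of the list $\alpha_1,\beta_1,\dots,\alpha_k,\beta_k$ into the span of the first $j+1$. The output therefore lies in the span of the first $k$ vectors, and so $\inpr{\beta_k}{\hat u}=0$. If the error is finite, it follows that $\inpr T{\hat u-\hat v}=1/\norm S_p$. H\"older's inequality gives the claim.
\end{proof}

\section{Applications}\label{sec:appl}

\subsection{Regression and compressed sensing}
Consider the problem
\begin{equation}\label{eq:reg}
\opt=\min\{\norm w_p:Bw=b\},
\end{equation}
which is basis pursuit when $p=1$. It has the form \eqref{eq:prob} with $M=I$, $C=-I$, $d=0$, $g=\norm\cdot_p$, and $f$ the indicator of the feasible set. If the problem is feasible, it has a saddle point. Its multiplier is a subgradient of the norm, so we may take $D_z=1$.

An iteration of the RPMM solves one diagonally weighted least squares problem with $B$. The subproblem for $g$ does not involve $B$, and for $p=1$ it is a soft thresholding. The mean $\bar u_k$ is always feasible. If $\opt\le D_w$, the triangle inequality gives
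\begin{equation}\label{eq:regbound}
\norm{\bar u_k}_p\le\opt+\E(\bar u_k,\bar v_k)\le\opt+\G_k .
\end{equation}

In particular, suppose that $p\in\{1,\infty\}$ and that we know a number $D_w$ with $\opt\le D_w\le2\,\opt$. For $\epsilon\in(0,1]$, Theorem \ref{thm:upper} then yields a feasible point of norm at most $(1+\epsilon)\opt$ after
\[
\mathcal O\big(n^{1/3}\epsilon^{-2/3}+\epsilon^{-1}\log(2/\epsilon)\big)
\]
least squares solves.

We call an algorithm for \eqref{eq:reg} a \emph{least squares algorithm} if it accesses $B$ only through the following operations: a product with $B$, a product with $B^T$, or a solution of \eqref{eq:kkt} for any $Q\succ0$, $c$ and $b'$. Taking $c=0$ shows that this includes all linear systems with matrix $BQ^{-1}B^T$. Computations that do not involve $B$ are free.

\begin{theorem}\label{thm:reg}
Fix $p\in[1,\infty]$ with $p\ne2$. Let $B$ range over the $\lfloor n/2\rfloor\times n$ matrices of full row rank, and let $b=\mathbf e_1$. The least worst-case number of operations with which a deterministic least squares algorithm can distinguish $\opt\le1$ from $\opt\ge2$ is
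\[
\Theta\big(n^{\delta/(1+\delta)}\big)\qquad\text{as }n\to\infty .
\]
The exponent equals $|p-2|/(2p+|p-2|)$ for finite $p$, and it equals $1/3$ for $p\in\{1,\infty\}$.
\end{theorem}

\begin{proof}
For the upper bound, run the RPMM with $D_z=D_w=1$. By Theorem \ref{thm:upper}, some $k=\mathcal O(n^{\delta/(1+\delta)})$ guarantees $\G_k\le1/2$ whenever $\opt\le1$. In that case $\norm{\bar u_k}_p\le3/2$, by \eqref{eq:regbound}. If $\opt\ge2$, the iterations are still well defined, and $\norm{\bar u_k}_p\ge2$ because $\bar u_k$ is feasible.

For the lower bound, let $k=\lfloor(n^\delta/972)^{1/(1+\delta)}\rfloor$. For large $n$ we have $1\le k\le n/1024$ and $\rate_k\ge972$. Each operation is answered by one query. So Proposition \ref{prop:resist} gives matrices $B$ and $B'$ that a given algorithm with at most $k$ operations cannot tell apart. By (a), the optimal value for $B$ is at most $1$. By (b), every feasible point $w$ for $B'$ satisfies
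\[
\norm w_p\ge\frac1{2\norm T_q}\ge\frac{\rate_k}{486}\ge2 .\qedhere
\]
\end{proof}

Thus the exponents of $n$ obtained in \cite{CMMP,AKPS,EV} are optimal among deterministic least squares algorithms. An algorithm with a smaller exponent for general $B$ must use randomization or some other access to the matrix.

\subsection{TV denoising}
Given an image $u_0$ and $\zeta>0$, the denoising problem considered in \cite{Mac} is to minimize
\[
J(u)=\tfrac12\norm{u-u_0}^2+\zeta\norm{\nabla u}_1,
\]
where $\nabla$ is the discrete gradient, with values in $\R^n$. We take $f=\frac12\norm{\cdot-u_0}^2$, $g=\zeta\norm\cdot_1$, $M=\nabla$, $C=-I$ and $d=0$. Assume that $\nabla u_0\ne0$, since otherwise $u_0$ is optimal.

Condition A.2 holds. Since $J(u^\ast)\le J(u_0)$, condition A.1 holds with $p=1$, $D_z=\zeta$ and $D_w=\norm{\nabla u_0}_1$. All parameters of the RPMM can therefore be computed from the data.

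Step 1 consists of a soft thresholding with coordinatewise thresholds and a linear system with matrix $I+\nabla^\ast\Lambda\nabla$, where $\Lambda$ is positive and diagonal. This matrix has the same sparsity pattern as in the PMM, although its conditioning may differ. As in \eqref{eq:regbound}, we have $J(\bar u_k)-\min J\le\G_k$. Theorem \ref{thm:upper} then gives, for every such image,
\[
J(\bar u_k)-\min J\le\frac{48\,J(u_0)}k\max\Big\{\sqrt{\frac{192\,n}k},\ 1+\log_2k\Big\}.
\]
Our lower bounds use general affine subspaces, and we do not claim that this estimate is optimal for the special structure of TV denoising.

\begin{thebibliography}{99}

\bibitem{ABJS} D. Adil, B. Bullins, A. Jambulapati and A. Sidford. Convex optimization with $p$-norm oracles. Preprint, 2024.

\bibitem{AKPS} D. Adil, R. Kyng, R. Peng and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. In \emph{Proc. SODA}, 2019.

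\bibitem{CJJ} Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. In \emph{Proc. NeurIPS}, 2020.

\bibitem{CMMP} H. H. Chin, A. M\k{a}dry, G. L. Miller and R. Peng. Runtime guarantees for regression problems. In \emph{Proc. ITCS}, 2013.

\bibitem{CKMST} P. Christiano, J. A. Kelner, A. M\k{a}dry, D. A. Spielman and S.-H. Teng. Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In \emph{Proc. STOC}, 2011.

\bibitem{DHS} J. Duchi, E. Hazan and Y. Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{J. Mach. Learn. Res.} 12 (2011).

\bibitem{ES} J. Eckstein and B. F. Svaiter. A family of projective splitting methods for the sum of two maximal monotone operators. \emph{Math. Program.} 111 (2008).

\bibitem{EV} A. Ene and A. Vladu. Improved convergence for $\ell_1$ and $\ell_\infty$ regression via iteratively reweighted least squares. In \emph{Proc. ICML}, 2019.

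\bibitem{GM} D. Gabay and B. Mercier. A dual algorithm for the solution of nonlinear variational problems via finite element approximation. \emph{Comput. Math. Appl.} 2 (1976).

\bibitem{GB} P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas--Rachford splitting and ADMM. \emph{IEEE Trans. Automat. Control} 62 (2017).

\bibitem{GAM} M. L. N. Gon\c{c}alves, M. Marques Alves and J. G. Melo. Pointwise and ergodic convergence rates of a variable metric proximal alternating direction method of multipliers. \emph{J. Optim. Theory Appl.} 177 (2018).

\bibitem{HYW} B. S. He, H. Yang and S. L. Wang. Alternating direction method with self-adaptive penalty parameters for monotone variational inequalities. \emph{J. Optim. Theory Appl.} 106 (2000).

\bibitem{JLLO} M. Jacobs, F. L\'eger, W. Li and S. Osher. Solving large-scale optimization problems with a convergence rate independent of grid size. arXiv:1805.09453.

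\bibitem{JT} A. Jambulapati and K. Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627.

\bibitem{KM} S. Kontogiorgis and R. R. Meyer. A variable-penalty alternating directions method for convex optimization. \emph{Math. Program.} 83 (1998).

\bibitem{LL} H. Li and Z. Lin. Accelerated alternating direction method of multipliers: an optimal $O(1/K)$ nonergodic analysis. arXiv:1608.06366.

\bibitem{Nem} A. S. Nemirovsky. Information-based complexity of linear operator equations. \emph{J. Complexity} 8 (1992).

\bibitem{Mac} M. Pent\'on Machado. Projective method of multipliers for linearly constrained convex minimization. arXiv:1609.00467.

\bibitem{Roc} R. T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{She} J. Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{Proc. STOC}, 2017.

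\bibitem{SM} M. Streeter and H. B. McMahan. No-regret algorithms for unconstrained online convex optimization. In \emph{Proc. NeurIPS}, 2012.

\bibitem{WS} B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In \emph{Proc. NeurIPS}, 2016.

\bibitem{ZGU} W. Zhang, W. Gao and M. Udell. Operator splitting methods with online scaling. arXiv:2609.10732.

\end{thebibliography}

\end{document}
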